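# Constant Regret for Online Buffering Problems Using a Larger Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a buyer who must meet a stream of demands under changing prices and who can keep stock in a buffer. The buyer is compared with the best of $N$ expert policies, each operating a buffer of size $B$. Geulen, Vöcking and Winkler showed that the optimal regret over $T$ steps is $\Theta(\sqrt{BT\log N})$ if the buyer's buffer has size $B$ as well.

We show that a larger buffer removes the dependence on $T$ altogether, and we determine exactly how large it has to be. Inputs are adversarial, marginal prices are bounded, and the buyer, like the experts, sees the current price before buying. For convex costs, any extra room $\Delta>0$ suffices. A deterministic algorithm has regret at most $B^2\ln N/(4\Delta)+\Delta/2$ on sequences of any length, and the constant $1/4$ is optimal. For arbitrary costs, the critical size is $2B$. With this buffer, a randomized algorithm has regret at most $16B\ln N+B/2$. With any smaller buffer, the regret grows like $\sqrt T$.

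Randomization is essential for the second result: without convexity, deterministic algorithms have linear regret for every finite buffer size.

## 1 Introduction

How much does the operator of a storage lose by not knowing in advance which control policy will work best? Geulen, Vöcking and Winkler [13] formalized this question as the *online buffering problem* and found that the loss grows with the square root of time. We show that this growth can be stopped by a one-time investment in capacity, whose size depends neither on the time horizon nor on the number of policies.

The problem is the following. Step $t$ presents a demand $d^t\in[0,1]$, a purchase limit $b^t\in[d^t,B+d^t]$, and a price function $p^t$. Buying $x\in[0,b^t]$ units costs $f^t(x)=xp^t(x)$ and changes the filling level of the buffer by $x-d^t$. The level starts at $0$ and must stay between $0$ and the buffer size. Marginal prices are normalized to $[0,1]$, that is,

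$$0\le f^t(y)-f^t(x)\le y-x\qquad\text{for }0\le x\le y\le b^t. \tag{1}$$

The model in [13] only asks for $p^t\in[0,1]$. Its analysis, however, charges at most $1$ for each unit bought to restore feasibility, and (1) makes this explicit.

We speak of *convex costs* if all $f^t$ are convex, and of *arbitrary costs* if only (1) is assumed. A driver who pays per liter of fuel faces convex costs. A driver who is offered a flat rate for filling the tank does not.

### 1.1 Experts and the Weighted Majority Potential

There are $N\ge2$ experts, each with its own buffer of size $B$. In step $t$, expert $i$ makes a feasible purchase $x_i^t$, pays $c_i^t=f^t(x_i^t)$, and reaches the level $s_i^t\in[0,B]$. Its accumulated cost is $C_i^t$. Nothing else is assumed about the experts. The *regret* of an algorithm $\mathcal A$ with expected accumulated cost $C_{\mathcal A}^T$ is $C_{\mathcal A}^T-\min_iC_i^T$.

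Fix positive prior weights $\pi_1,\dots,\pi_N$ with sum $1$. The Weighted Majority Algorithm [15] is governed by the potential

$$W_\eta(w_1,\dots,w_N)=\frac1\eta\ln\sum_i\pi_i\exp(\eta w_i)$$

and the probabilities $q_i\propto\pi_i\exp(\eta w_i)$. We use three elementary properties.

* **(W1)** $W_\eta(w)\ge w_i-\frac1\eta\ln(1/\pi_i)$ for every $i$.
* **(W2)** If $w_i\le \tilde w_i+c$ for all $i$, then $W_\eta(w)\le W_\eta(\tilde w)+c$.
* **(W3)** If the $w_i$ depend smoothly on a parameter, then $W_\eta$ has first derivative $\sum_iq_iw_i'$ and second derivative $\eta\operatorname{Var}_q(w')+\sum_iq_iw_i''$.

### 1.2 Extending the Model towards a Larger Buffer

The online algorithm has a buffer of size $K\ge B$. Its prices, demands and purchase limits are those of the experts, and it cannot sell. In step $t$ it sees $d^t,b^t,f^t$ and the purchases $x_i^t$, and then makes its own purchase. If the experts are online policies that can be simulated, this just gives the algorithm the information that the experts have. We charge units when they are bought. Charging them when they are used, as in [13], changes the regret by at most $K$.

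The algorithms of [13] commit to an expert before they see the current price. The lower bound of [13] does not rely on this restriction, so seeing the price does not improve the order of the regret when $K=B$. Extra room without seeing the price does not remove the $\sqrt T$ either.¹ Our results come from having both.

Let $R(N,B,K)$ be the supremum over $T$ of the minimax regret of randomized algorithms against an oblivious adversary, who fixes the input and the experts' purchases in advance. Let $R_{\rm cvx}(N,B,K)$ be the same quantity for convex costs. We ask when these quantities are finite.

> ¹ Repeat $n$ times: two steps without demand whose unit prices are independent and uniform in $\{0,1\}$, followed by a total demand of $B$ at unit price $1$. One expert always buys in the first step, another in the second. An algorithm that commits before seeing the price pays at least $1/2$ per unit in expectation. The better expert pays $\Omega(B\sqrt n)$ less in total.

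### 1.3 Our Contribution

We prove that

$$R_{\rm cvx}(N,B,K)<\infty\iff K>B,\qquad\qquad R(N,B,K)<\infty\iff K\ge2B .$$

The table gives the optimal regret for $B\ge1$ and large $T$.

| Costs | Algorithms | Buffer size $K$ | Regret | Source |
|---|---|---|---|---|
| convex | deterministic or randomized | $B$ | $\Theta(\sqrt{BT\log N})$ | [13] |
| convex | deterministic or randomized | $B+\Delta$ | $\Theta\big(\frac{B^2}{\Delta}\log N+B\sqrt{\log N}\big)$ | Theorems 2, 7 |
| arbitrary | randomized | $(2-\varepsilon)B$, $\varepsilon$ fixed | $\Theta(\sqrt{BT\log N})$ | [13], Theorem 8 |
| arbitrary | randomized | $2B$ | $\Theta(B\log N)$ | Theorems 6, 7 |
| arbitrary | deterministic | any fixed size | linear in $T$ | Theorem 9 |

For convex costs we also obtain the leading constant. For fixed $B$ and $\Delta$, and $N\to\infty$,

$$R_{\rm cvx}(N,B,B+\Delta)=(1+o(1))\,\frac{B^2\ln N}{4\Delta}.$$

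Here is the intuition. Suppose that each step has a single unit price and that selling is allowed. Holding $s$ units while the price moves by $\delta$ earns $s\delta$. In such a step, Weighted Majority falls behind its potential by up to $\eta B^2\delta^2/8$, and these losses cause the $\sqrt T$. Now keep an additional reserve of $\Delta(1-p)$ units whenever the price is $p$. Up to a telescoping term, the reserve earns $\Delta\delta^2/2$ in the same step. For $\eta=4\Delta/B^2$ the two effects cancel, so the fluctuations that make learning expensive also pay for it.

In the actual problem there is no selling, purchases are limited, and a step has no single price. The *Shadow Price (SP)* algorithm overcomes this for convex costs. It computes an internal price, and evaluates both the reserve and the experts' stocks at that price.

For arbitrary costs, goods may effectively come in lots, and a small reserve can be useless. The *Overlapping Windows (OW)* algorithm replaces the internal price by a nonlinear valuation of the filling level. It represents an expert at level $s$ by the window of levels $[s,s+B]$, from all of which the expert's purchases can be copied. Any two windows meet, though possibly in a single point. The main technical step is a score for windows under which this contact makes the Weighted Majority potential concave in the valuation.

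### 1.4 Related Work

The closest work is [13], from which we take the model and the round structure of the lower bounds. Its Shrinking Dartboard algorithm treats the buffer as a cost for switching between experts; see also [14, 2]. The same approach combines algorithms for metrical task systems, at the expense of a factor $1+\varepsilon$ [7] or of a regret of order at least $\sqrt T$ [11]. Adaptive adversaries are known to force linear regret when switches are charged [2]. Theorem 9 does not follow from this, since a large buffer can absorb switches for free.

Constant regret against adversarial inputs is classical for mixable losses [19, 8], where it comes from the curvature of the loss. Our costs may be linear or concave. To our knowledge, no regret bound independent of $T$ was known for the buffering problem with any buffer size.

Comparing an algorithm with opponents that have fewer resources goes back to Sleator and Tarjan [17]. A linear relation between the filling level and an internal price underlies Lyapunov control of storage [18], where the guarantee is a gap per step that is inversely proportional to the capacity. Chakraborty and Kearns [10] observed that an inventory decreasing linearly with the price profits from price fluctuations. Abernethy and Kale [1] obtain $O(\sqrt T)$ regret against a class of market making strategies. Variance bounds for Weighted Majority appear in [9]. Our reserve follows [18, 10]; what we add in the convex case is its coupling with the experts' weights. The minimax step of OW is in the spirit of Blackwell's approachability [6].

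Competitive ratios for buffering are studied in [12, 20]. Recently, Asgari and Neely [5] and Asgari [4] obtained $\sqrt T$ regret bounds for a storage with decay, in which actions precede the costs. Anunrojwong, Kumar and Kumar [3] determine regret rates against the hindsight optimum when prices are drawn independently from a known distribution.

### 1.5 Applications

Battery management in hybrid cars is a motivating application of [13], and its costs are usually modeled as convex. Suppose that the candidate controllers are confined to 90% of the battery. With the remaining 10%, SP matches the best of them over the whole life of the car. The loss is at most the cost of $2.1\ln N+0.05$ full charges at the highest marginal price.

Flat rates and quantity discounts, as in data tariffs or wholesale purchasing, are not convex. Here OW applies, and our results tell the designer to provide twice the storage for which the candidate policies were built.

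In both settings, one can include a competitive algorithm among the experts, along with heuristics or forecast-driven policies. The combination keeps the competitive ratio against the offline optimum with buffer size $B$, and it matches every heuristic with factor $1$. Both guarantees hold up to an additive constant.

## 2 The Shadow Price Algorithm

Both of our algorithms produce *target levels* $\sigma^0=0,\sigma^1,\sigma^2,\ldots\in[0,K]$. A change of the target by $u$ in step $t$ is charged

$$\kappa^t(u)=\min_{x\in[0,b^t]}\big\{f^t(x)+(u-x+d^t)^+\big\}.$$

This is the cost if missing units could be bought at price $1$ and surplus units could be discarded. The function $\kappa^t$ is nondecreasing and $1$-Lipschitz, and

$$\kappa^t(s_i^t-s_i^{t-1})\le c_i^t. \tag{2}$$

Neither of the two extra operations is really needed.

**Lemma 1** *For arbitrary costs, target levels in $[0,K]$ can be converted online into feasible purchases for a buffer of size $K$. For every $T$, these purchases cost at most $\sum_{t=1}^T\kappa^t(\sigma^t-\sigma^{t-1})$.*

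**Proof.** Let $s^t$ be the true level, and call $(\sigma^t-s^t)^+$ the *debt*. It is initially $0$ and never negative. So it suffices to show that in each step the payment plus the increase of the debt is at most $\kappa^t(\sigma^t-\sigma^{t-1})$.

Let $x$ attain the minimum defining this charge. Put $a=(\sigma^t-\sigma^{t-1}-x+d^t)^+$ and $z=s^{t-1}+x-d^t$. Then

$$(\sigma^t-z)^+\le(\sigma^{t-1}-s^{t-1})^++a .$$

If $0\le z\le K$, buy $x$. If $z>K$, buy $K-s^{t-1}+d^t\in[0,x]$. This costs at most $f^t(x)$ and leaves no debt. If $z<0$, buy $x+|z|=d^t-s^{t-1}\le b^t$. By (1) this costs at most $f^t(x)+|z|$, and the new debt is $(\sigma^t-z)^+-|z|$. In each case, the payment plus the increase of the debt is at most $f^t(x)+a$. ■

We use the following case of Sion's minimax theorem [16]. Let a real function be defined on a product of two compact convex sets in topological vector spaces. If it is continuous and convex in one argument, and continuous and concave in the other, then it has a saddle point. In particular, minimum and maximum can be exchanged.

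Now let $K=B+\Delta$ and $\eta=4\Delta/B^2$. If stock is worth $\lambda$ per unit, then the wealth of expert $i$ is $\lambda s_i^t-C_i^t$. For $\lambda\in[0,1]$, define

$$G^t(\lambda)=W_\eta\big((\lambda s_i^t-C_i^t)_i\big)+\Delta\Big(\lambda-\frac{\lambda^2}2\Big).$$

By (W3), its derivative is

$$S^t(\lambda)=\sum_iq_i^t(\lambda)\,s_i^t+\Delta(1-\lambda)\ \in[0,K],$$

where $q_i^t(\lambda)\propto\pi_i\exp(\eta(\lambda s_i^t-C_i^t))$. This is the weighted level of the experts plus the reserve. A random variable with values in $[0,B]$ has variance at most $B^2/4$. Hence $(G^t)''\le\eta B^2/4-\Delta=0$, and $G^t$ is concave.

> **Algorithm 1** (Shadow Price (SP))
>
> For $t=1,2,\dots$
> 1. Let $L(x,\lambda)=\lambda(\sigma^{t-1}+x-d^t)-f^t(x)-G^t(\lambda)$.
> 2. Find a saddle point $(x^t,\lambda^t)$ of $L$, maximizing over $x\in[0,b^t]$ and minimizing over $\lambda\in[0,1]$.
> 3. Set $\sigma^t=S^t(\lambda^t)$ and purchase according to Lemma 1.

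For convex costs, $L$ is concave in $x$ and convex in $\lambda$, so the saddle point exists. The price $\lambda^t$ minimizes the convex function $\max_xL(x,\lambda)$ and can be found by a one-dimensional search.

**Theorem 2** *Suppose the costs are convex and $K=B+\Delta$ with $\Delta>0$. Then, for every $T$ and every expert $i$,*

$$C_{SP}^T\le C_i^T+\frac{B^2}{4\Delta}\ln\frac1{\pi_i}+\frac\Delta2 .$$

*With $\pi_i=1/N$, the regret is at most $B^2\ln N/(4\Delta)+\Delta/2$, even against an adaptive adversary.*

**Proof.** Put $\lambda^0=1$, so that $\sigma^t=S^t(\lambda^t)$ holds for $t=0$ as well. Fix $t\ge1$ and let

$$m=\max_{x\in[0,b^t]}\big\{\lambda^t(x-d^t)-f^t(x)\big\}.$$

The maximum is attained at $x^t$.

We first bound the charge. The quantity $a=\sigma^t-\sigma^{t-1}-x^t+d^t$ equals $-\partial_\lambda L(x^t,\lambda^t)$. As $\lambda^t$ minimizes $L(x^t,\cdot)$ on $[0,1]$, $a>0$ implies $\lambda^t=1$, and $a<0$ implies $\lambda^t=0$. Thus $a^+=\lambda^ta$, and

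$$\kappa^t(\sigma^t-\sigma^{t-1})\le f^t(x^t)+\lambda^ta=\lambda^t(\sigma^t-\sigma^{t-1})-m. \tag{3}$$

Next consider the experts. At the price $\lambda^t$, step $t$ changes the wealth of expert $i$ by $\lambda^t(x_i^t-d^t)-f^t(x_i^t)\le m$. By (W2) and the concavity of $G^{t-1}$,

$$G^t(\lambda^t)\le G^{t-1}(\lambda^t)+m\le G^{t-1}(\lambda^{t-1})+\sigma^{t-1}(\lambda^t-\lambda^{t-1})+m. \tag{4}$$

Let $D^t=G^t(\lambda^t)-\lambda^t\sigma^t$. Adding (3) and (4) gives

$$\kappa^t(\sigma^t-\sigma^{t-1})\le D^{t-1}-D^t .$$

By Lemma 1, $C_{SP}^T\le D^0-D^T$. We have $D^0=\Delta/2$. Concavity of $G^T$ and (W1) give

$$D^T\ge G^T(0)\ge-C_i^T-\frac1\eta\ln\frac1{\pi_i}.$$

This proves the bound. It holds on every sequence and SP is deterministic, so the sequence may be chosen adaptively. ■

If $\Delta>B\sqrt{\ln N}$, we run SP with only $B\sqrt{\ln N}$ extra room. Hence $R_{\rm cvx}(N,B,B+\Delta)=O\big(\frac{B^2}\Delta\log N+B\sqrt{\log N}\big)$ for all $\Delta>0$.

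## 3 The Overlapping Windows Algorithm

We turn to arbitrary costs and $K=2B$. Dividing all amounts and costs by $B$ preserves (1), and the bound $d^t\le1$ is not used in this section. We may therefore assume $B=1$.

Let $\mathcal H_\ell$ be the convex set of nondecreasing $1$-Lipschitz functions on $[0,\ell]$. A *valuation* is a function $h\in\mathcal H_2$, where $h(s)$ is the value assigned to holding $s$ units. The *window* of expert $i$ after step $t$ is $[s_i^t,s_i^t+1]\subseteq[0,2]$. For a function $h$ on $[0,2]$, we write its restriction to this window as

$$h_i^t(y)=h(s_i^t+y),\qquad y\in[0,1].$$

We need to condense $h_i^t$ into one number, the value of the expert's stock. This score has to be monotone, and it has to be concave enough to offset the variance term in (W3). For a Lipschitz function $v$ on $[0,1]$, define

$$Q_0(v)=\int_0^1\frac{(v(y)-v(0))^2}{y}\,dy,\qquad Q_1(v)=\int_0^1\frac{(v(1)-v(y))^2}{1-y}\,dy,$$

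and let $Q=Q_0+Q_1$. The *score* is

$$\Phi(v)=\frac12v(1)+\frac12\int_0^1v(y)\,dy-\frac14Q(v).$$

The next two lemmas explain the weights $1/y$ and $1/(1-y)$. They are small enough to keep $\Phi$ monotone on $\mathcal H_1$, and large enough to control $v$ on arbitrarily short pieces at the ends of a window.

**Lemma 3** *For every $g\in\mathcal H_1$ there is a probability measure $\mu_g$ on $[0,1]$ such that, for all Lipschitz functions $v$,*

$$\Phi(g+v)=\Phi(g)+\int v\,d\mu_g-\frac14Q(v). \tag{5}$$

*It consists of atoms of mass at most $1/2$ at $0$ and at $1$, and a density bounded by $1$. Moreover, if $g,\tilde g\in\mathcal H_1$ and $g\le\tilde g+c$ for a constant $c$, then $\Phi(g)\le\Phi(\tilde g)+c$.*

**Proof.** The slopes

$$\alpha(y)=\frac{g(y)-g(0)}y,\qquad\beta(y)=\frac{g(1)-g(y)}{1-y}$$

lie in $[0,1]$. Expanding the squares in $Q(g+v)$ gives (5) with the linear term

$$\frac12\int_0^1\Big[\alpha(y)\,v(0)+\big(1-\alpha(y)+\beta(y)\big)\,v(y)+\big(1-\beta(y)\big)\,v(1)\Big]dy .$$

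The three coefficients in the bracket are nonnegative and add up to $2$. The first and the last are at most $1$. This defines $\mu_g$ with the stated properties.

For the last claim, move from $\tilde g$ to $g$ along the segment $g_\theta=\tilde g+\theta(g-\tilde g)$, which stays in $\mathcal H_1$. By (5), the derivative of $\Phi(g_\theta)$ is $\int(g-\tilde g)\,d\mu_{g_\theta}\le c$. ■

For an interval $J$, let $\bar v_J$ denote the average of $v$ over $J$. If $J$ is a single point, $\bar v_J$ is the value at that point.

**Lemma 4** *Let $g\in\mathcal H_1$, let $v$ be Lipschitz, and let $J\subseteq[0,1]$ be a closed interval containing $0$ or $1$. Then*

$$\Big|\int v\,d\mu_g-\bar v_J\Big|\le2\sqrt{Q(v)} .$$

**Proof.** We omit the argument $v$ of $Q_0,Q_1,Q$. For $0<\ell\le1$, the Cauchy–Schwarz inequality gives

$$\frac1\ell\int_0^\ell|v(y)-v(0)|\,dy\le\frac1\ell\Big(\int_0^\ell y\,dy\Big)^{1/2}\sqrt{Q_0}=\sqrt{Q_0/2}. \tag{6}$$

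In the same way, the average of $|v(y)-v(1)|$ over $[1-\ell,1]$ is at most $\sqrt{Q_1/2}$. Taking $\ell=1$ in both bounds yields

$$|v(1)-v(0)|\le\sqrt{Q_0/2}+\sqrt{Q_1/2}\le\sqrt Q .$$

Let $z\in\{0,1\}$ belong to $J$. The atom of $\mu_g$ at the opposite endpoint has mass at most $1/2$, and the density is at most $1$. Therefore

$$\Big|\int v\,d\mu_g-v(z)\Big|\le\frac12|v(1)-v(0)|+\int_0^1|v(y)-v(z)|\,dy\le\frac12\sqrt Q+\sqrt{Q/2}.$$

By (6) or its mirror image, $|\bar v_J-v(z)|\le\sqrt{Q/2}$. This holds trivially if $J=\{z\}$. The lemma follows from $\frac12+\sqrt2<2$. ■

Set $\eta=1/16$, and define the potential of a valuation $h$ by

$$G^t(h)=W_\eta\big((\Phi(h_i^t)-C_i^t)_i\big).$$

By Lemma 3 and (W2), $G^t$ is $1$-Lipschitz in the supremum norm on $\mathcal H_2$, and $G^t(h+c)=G^t(h)+c$ for constants $c$. The following lemma is where the doubled buffer is used.

**Lemma 5** *$G^t$ is concave on $\mathcal H_2$.*

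**Proof.** Consider a segment in $\mathcal H_2$ with direction $v$, and a point $h$ on it. By (5), the score of expert $i$ has first and second derivatives

$$X_i=\int v_i^t\,d\mu_{h_i^t}\qquad\text{and}\qquad-\tfrac12Q(v_i^t)$$

along the segment at $h$.

Take two experts with $s_i^t\le s_j^t$. Both levels lie in $[0,1]$, so the windows intersect in the nonempty interval $J=[s_j^t,s_i^t+1]$. This interval contains the right end of the window of $i$ and the left end of the window of $j$. Lemma 4 thus compares both $X_i$ and $X_j$ with the same number $\bar v_J$, and we get

$$(X_i-X_j)^2\le\Big(2\sqrt{Q(v_i^t)}+2\sqrt{Q(v_j^t)}\Big)^2\le8\big(Q(v_i^t)+Q(v_j^t)\big).$$

For every probability vector $q$, it follows that

$$\operatorname{Var}_q(X)=\frac12\sum_{i,j}q_iq_j(X_i-X_j)^2\le8\sum_iq_iQ(v_i^t).$$

By (W3), the second derivative of $G^t$ along the segment is at most $(8\eta-\frac12)\sum_iq_iQ(v_i^t)=0$. ■

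The algorithm keeps track of the distribution $\nu^t$ of its target level. For a distribution $\nu$ on $[0,2]$, define the *deficit*

$$D^t(\nu)=\max_{h\in\mathcal H_2}\Big\{G^t(h)-\int h\,d\nu\Big\}.$$

Adding a constant to $h$ does not change the expression in braces. We may thus restrict to $h(0)=0$, which gives a convex set that is compact in the supremum norm.

> **Algorithm 2** (Overlapping Windows (OW))
>
> Let $\nu^0$ be the point mass at $\sigma^0=0$. For $t=1,2,\dots$
> 1. Among all distributions $\rho$ of pairs $(s,s')\in[0,2]^2$ with first marginal $\nu^{t-1}$, choose $\rho^t$ to minimize
> $$\int\kappa^t(s'-s)\,d\rho+D^t(\text{second marginal of }\rho).$$
> 2. Let $\nu^t$ be the second marginal of $\rho^t$.
> 3. Draw $\sigma^t$ from the conditional distribution of $s'$ under $\rho^t$, given $s=\sigma^{t-1}$. Purchase according to Lemma 1.

We state the guarantee in the original units.

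**Theorem 6** *Suppose $K=2B$. For arbitrary costs chosen by an oblivious adversary, every $T$ and every expert $i$, the expected cost of OW satisfies*

$$C_{OW}^T\le C_i^T+16B\ln\frac1{\pi_i}+\frac B2 .$$

*With $\pi_i=1/N$, the regret is at most $16B\ln N+B/2$.*

**Proof.** Let $B=1$. The distributions $\rho^t$ depend only on the input and the experts' purchases, which are fixed in advance. By induction, $(\sigma^{t-1},\sigma^t)$ has distribution $\rho^t$. We claim that

$$E\big[\kappa^t(\sigma^t-\sigma^{t-1})\big]+D^t(\nu^t)\le D^{t-1}(\nu^{t-1}). \tag{7}$$

The left side equals $\min_\rho\max_hF(\rho,h)$, where

$$F(\rho,h)=G^t(h)-\int\big(h(s')-\kappa^t(s'-s)\big)\,d\rho .$$

The admissible $\rho$ form a convex, weakly compact set, on which $F$ is affine and continuous. In $h$, the function $F$ is continuous, and it is concave by Lemma 5. By the minimax theorem, the minimum in the algorithm is attained and equals $\max_h\min_\rho F(\rho,h)$. It therefore suffices to find, for each fixed $h$, an admissible $\rho$ with $F(\rho,h)\le D^{t-1}(\nu^{t-1})$.

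Given $h$, define

$$\tilde h(s)=\max_{s'\in[0,2]}\big\{h(s')-\kappa^t(s'-s)\big\}.$$

This is a maximum of nondecreasing $1$-Lipschitz functions of $s$, so $\tilde h\in\mathcal H_2$. Let $\rho$ draw $s$ from $\nu^{t-1}$ and take as $s'$ the smallest maximizer, which is a Borel function of $s$. Then

$$F(\rho,h)=G^t(h)-\int\tilde h\,d\nu^{t-1}.$$

From the level $s_i^{t-1}+y$ with $y\in[0,1]$, one can copy expert $i$ and move to $s_i^t+y$. By (2),

$$\tilde h(s_i^{t-1}+y)\ge h(s_i^t+y)-c_i^t .$$

Lemma 3 now gives $\Phi(h_i^t)-C_i^t\le\Phi(\tilde h_i^{t-1})-C_i^{t-1}$ for every $i$. By (W2), $G^t(h)\le G^{t-1}(\tilde h)$. Consequently,

$$F(\rho,h)\le G^{t-1}(\tilde h)-\int\tilde h\,d\nu^{t-1}\le D^{t-1}(\nu^{t-1}),$$

which proves (7).

Summing (7) and applying Lemma 1 yields $C_{OW}^T\le D^0(\nu^0)-D^T(\nu^T)$. Initially all windows are $[0,1]$. Every valuation satisfies $h(y)\le y+h(0)$, and the identity function has score $1/2$. Lemma 3 thus gives $G^0(h)\le h(0)+1/2$, that is, $D^0(\nu^0)\le1/2$. Finally, the valuation $h=0$ and (W1) show that

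$$D^T(\nu^T)\ge G^T(0)\ge-C_i^T-16\ln\frac1{\pi_i}.\qquad■$$

We have not optimized the constant $16$ or the running time. Each step can be made finite-dimensional by restricting $s'$ to a grid of mesh $1/t^2$, and $h$ to functions that are linear between grid points. Rounding $s'$ down raises $F$ by at most $1/t^2$, and interpolating $h$ changes $G^t$ by at most $1/t^2$. So (7) holds up to $2/t^2$, and the regret bound grows by less than $4B$.

## 4 Lower Bounds

We first show that Theorem 2 is tight, already when each step has a fixed price per unit. Let $\gamma_N$ be the expected maximum of $N$ independent standard normal variables. It is well known that $\gamma_N=\Theta(\sqrt{\log N})$ for $N\ge2$, and that $\gamma_N^2/(2\ln N)\to1$ as $N\to\infty$ (see, e.g., [8]).

**Theorem 7** *For all $N\ge2$ and $B,\Delta>0$,*

$$R_{\rm cvx}(N,B,B+\Delta)\ge\max\Big\{\frac{B^2\gamma_N^2}{8\Delta},\ \frac3{32}B\gamma_N\Big\}.$$

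**Proof.** The input has $n+1$ rounds. Round $j$ consists of $\lceil B\rceil$ steps, each with demand $d=B/\lceil B\rceil$, limit $B+d$, and unit price $P_j$. A buyer whose level after round $j$ is $z_j$, with $z_0=0$, pays

$$\sum_{j=1}^{n+1}P_j(B+z_j-z_{j-1})=B\sum_{j=1}^{n+1}P_j+P_{n+1}z_{n+1}-\sum_{j=1}^nz_j(P_{j+1}-P_j).$$

Call the last sum the buyer's *gain*. An expert can end each round either full or empty, as it wishes. Our experts end the last round empty. The regret is therefore at least the best gain of an expert minus the gain of the algorithm.

Let $a(m)$ be the expected maximum of the endpoints of $N$ independent fair $\pm1$ walks of length $m$. For $m\le n$, the conditional expectation of a walk at time $m$, given its value at time $n$, is $m/n$ times that value. Jensen's inequality gives $a(m)\ge\frac mna(n)$. Moreover, $a(n)/\sqrt n\to\gamma_N$, by the central limit theorem and boundedness of the second moments.

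*First bound.* Let the prices be a simple random walk on $\{0,1/r,\dots,1\}$ that moves inward with certainty from the endpoints. Start it in its stationary distribution, in which each endpoint has probability $1/(2r)$. The algorithm fixes $z_j$ before it sees $P_{j+1}$, and the price has positive drift only at $0$. Its expected gain is hence at most $n(B+\Delta)/(2r^2)$.

For $j\le n$, every expert chooses $z_j=B$ if $P_j=0$, and $z_j=0$ if $P_j=1$. In the remaining *interior* rounds, it chooses $z_j\in\{0,B\}$ by an independent fair coin. Write its gain as

$$\frac B2(P_{n+1}-P_1)+\sum_{j=1}^n\Big(z_j-\frac B2\Big)(P_{j+1}-P_j).$$

The first term is common to all experts and has mean zero. Each round at an endpoint contributes $B/(2r)$ for every expert, and there are $n/r$ such rounds in expectation. Given the prices, the contributions of the interior rounds are $B/(2r)$ times fair signs that are independent over rounds and experts. The number $M$ of interior rounds has mean $n(1-1/r)$. So the expected regret is at least

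$$\frac B{2r}E[a(M)]+\frac{nB}{2r^2}-\frac{n(B+\Delta)}{2r^2}\ \ge\ \frac B{2r}\Big(1-\frac1r\Big)a(n)-\frac{n\Delta}{2r^2}.$$

Take $n=\lceil u^2r^2\rceil$ and let $r\to\infty$. The right side tends to $Bu\gamma_N/2-\Delta u^2/2$. For $u=B\gamma_N/(2\Delta)$, this equals $B^2\gamma_N^2/(8\Delta)$.

*Second bound.* Let $r$ be even and $n=r^2$. Start the walk at $1/2$ and stop it when it reaches an endpoint. The price is now a martingale, so the algorithm has expected gain $0$. With the same experts, the best gain has expectation

$$\frac B{2r}E[a(M)]\ge\frac B{2r}\cdot\frac{E[M]}n\,a(n).$$

The walk reaches an endpoint after $r^2/4$ moves in expectation, and hence within $n$ moves with probability at least $3/4$. Therefore $E[M]/r^2=E[(P_{n+1}-1/2)^2]\ge3/16$. Letting $r\to\infty$ gives the bound $\frac3{32}B\gamma_N$. ■

Letting $\Delta\to0$ shows that $R_{\rm cvx}(N,B,B)=\infty$. Taking $\Delta=B$ shows that the regret $O(B\log N)$ in Theorem 6 has the optimal order.

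The two remaining bounds use *flat-rate rounds* of $\lceil B\rceil+2$ steps. Such a round starts with two *offers*. An offer with rate $c\in[0,B]$ is a step with demand $0$, limit $B$, and cost $f(x)=\min\{x,c\}$. Then come $\lceil B\rceil$ *demand steps*, each with demand and limit $B/\lceil B\rceil$ and with cost $f(x)=x$. In each round, every expert buys $B$ units at one of the two offers and nothing else.

Suppose the algorithm buys $x$ units at an offer. Put $\chi=1$ if $x>c$, and $\chi=0$ otherwise. Let $e=|x-\chi B|$. In both cases,

$$f(x)=\frac x2+\frac e2+\chi\Big(c-\frac B2\Big).$$

Let $y_j$ be the amount bought in the demand steps of round $j$. Over $n$ rounds, the algorithm buys at least $nB$ units in total. Its cost is thus at least

$$\frac{nB}2+\sum_{\text{offers}}\Big[\frac e2+\chi\Big(c-\frac B2\Big)\Big]+\frac12\sum_{j=1}^ny_j. \tag{8}$$

**Theorem 8** *Let $K=(2-\varepsilon)B$ with $0<\varepsilon\le1$, and let $n\ge m=\lfloor\log_2N\rfloor$. There are $N$ experts and a random sequence of length $T=n(\lceil B\rceil+2)$ on which every algorithm has expected regret at least $\varepsilon B\sqrt{nm}/16$. For $B\ge1$, this is $\Omega(\varepsilon\sqrt{BT\log N})$.*

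**Proof.** Let $\delta=\varepsilon B/4$, and let $\xi_1,\dots,\xi_n$ be independent fair signs. In round $j$, the first offer has rate $B/2$ and the second has rate $B/2+\delta\xi_j$. Denote the algorithm's quantities for the two offers by $\chi_j,e_j$ and $\chi_j',e_j'$.

Call round $j$ *irregular* if $\chi_j+\chi_j'\ne1$. With $y_0=0$, we claim that every irregular round satisfies

$$e_j+e_j'+y_j+y_{j-1}\ge\varepsilon B .$$

If $\chi_j=\chi_j'=1$, then the $2B-e_j-e_j'$ units bought at the offers fit into the buffer, so $e_j+e_j'\ge2B-K=\varepsilon B$. If $\chi_j=\chi_j'=0$, then the algorithm buys $e_j+e_j'+y_j$ units in the round. It starts the round with at most $K-B+y_{j-1}$ units and has to meet a demand of $B$. This gives the claim again.

Summing over the irregular rounds shows that $\delta$ times their number is at most $\frac14\sum e+\frac12\sum_jy_j$. Furthermore, $|\chi_j'-(1-\chi_j)|$ is $1$ in irregular rounds and $0$ in all others. By (8), the cost of the algorithm is at least

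$$\frac{nB}2+\delta\sum_{j=1}^n(1-\chi_j)\xi_j .$$

The experts defined below do not depend on the signs. Hence $\chi_j$ is independent of $\xi_j$, and the expected cost is at least $nB/2$.

Split the rounds into $m$ blocks, each of at least $n/(2m)$ rounds. Use one expert for each of the $2^m$ ways of assigning the first or the second offer to each block, and add copies to reach $N$ experts. Relative to $nB/2$, the best expert saves $\delta\max\{0,-\sum_j\xi_j\}$ in each block, where the sum runs over the block. By Khintchine's inequality, a sum of $\ell$ fair signs has expected absolute value at least $\sqrt{\ell/2}$. The expected total saving is therefore at least

$$m\cdot\frac\delta2\sqrt{\frac n{4m}}=\frac{\varepsilon B}{16}\sqrt{nm}.\qquad■$$

Finally, we show that no amount of extra room can replace randomization. In particular, convexity cannot be dropped from Theorem 2 or from the deterministic bound of [13].

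**Theorem 9** *Let $K\ge B$ and $N=2$. For every deterministic algorithm and every $n$, there is a sequence of $n$ flat-rate rounds on which the regret is at least*

$$\frac{nB^2}{16K}-\frac K8 .$$

*The same bound holds for randomized algorithms against an adversary that sees their past purchases.*

**Proof.** One expert always takes the first offer, and the other always takes the second. Let $z$ be the total amount that the algorithm has bought so far, minus $B/2$ times the number of offers so far. Between rounds, $z$ is the filling level. After the first and the second offer, it is the level minus $B/2$ and minus $B$, respectively. During the demand steps it can only grow. Hence $|z|\le K$ at all times.

The adversary gives each offer the rate

$$c=\frac B2-\frac{Bz}{4K}\in\Big[\frac B4,\frac{3B}4\Big],$$

where $z$ is the value just before the offer. The average cost of the two experts is $\frac12\sum_{\text{offers}}c$. Subtracting it from (8), we find that the regret is at least

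$$\sum_{\text{offers}}\Big[\frac e2-\Big(\chi-\frac12\Big)\frac{Bz}{4K}\Big]+\frac12\sum_{j=1}^ny_j. \tag{9}$$

Consider the potential $\Psi=z^2/(8K)$. An offer changes $z$ by $w=x-B/2$. We have $|w-(\chi-\frac12)B|=e$ and $w^2=(B/2-e)^2\ge B^2/4-Be$. So $\Psi$ changes by

$$\frac{zw}{4K}+\frac{w^2}{8K}\ \ge\ \Big(\chi-\frac12\Big)\frac{Bz}{4K}-\frac e4+\frac{B^2}{32K}-\frac e8 .$$

The term of this offer in (9), plus the change of $\Psi$, is therefore at least $B^2/(32K)$. In the demand steps of round $j$, the potential drops by at most $y_j/4$, which is covered by the term $y_j/2$. There are $2n$ offers, and $\Psi$ starts at $0$ and never exceeds $K/8$. Summing gives the bound for every realization of the algorithm's purchases. ■

## References

[1] J. Abernethy and S. Kale. Adaptive market making via online learning. In *Advances in Neural Information Processing Systems (NIPS)*, 2013.

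[2] J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. In *Proceedings of the 31st Conference on Learning Theory (COLT)*, 2018.

[3] J. Anunrojwong, A. Kumar, and R. Kumar. Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage. arXiv:2610.07285, 2026.

[4] K. Asgari. Optimal regret for online storage control via cumulative policies. arXiv:2609.21262, 2026.

[5] K. Asgari and M. J. Neely. Online constrained control of storage systems via simplex disturbance-action policies. arXiv:2609.07690, 2026.

[6] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

[7] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39(1):35–58, 2000.

[8] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

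[9] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

[10] T. Chakraborty and M. Kearns. Market making and mean reversion. In *Proceedings of the 12th ACM Conference on Electronic Commerce (EC)*, 2011.

[11] A. Daniely and Y. Mansour. Competitive ratio versus regret minimization: achieving the best of both worlds. arXiv:1904.03602, 2019.

[12] M. Englert, H. Röglin, J. Spönemann, and B. Vöcking. Economical caching. In *Proceedings of the 26th Symposium on Theoretical Aspects of Computer Science (STACS)*, pages 385–396, 2009.

[13] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. ECCC Report No. 52, 2010. Also in *Proceedings of the 23rd Conference on Learning Theory (COLT)*, 2010.

[14] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

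[15] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

[16] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

[17] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2):202–208, 1985.

[18] R. Urgaonkar, B. Urgaonkar, M. J. Neely, and A. Sivasubramaniam. Optimal power cost management using stored energy in data centers. In *Proceedings of ACM SIGMETRICS*, 2011.

[19] V. Vovk. Aggregating strategies. In *Proceedings of the 3rd Workshop on Computational Learning Theory (COLT)*, 1990.

[20] L. Yang, M. H. Hajiesmaili, R. Sitaraman, A. Wierman, E. Mallada, and W. S. Wong. Online linear optimization with inventory management constraints. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 4(1), Article 16, 2020.
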